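\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\id}{\mathrm{id}}
\newcommand{\hA}{\hat A}
\newcommand{\cN}{\mathcal N}
\newcommand{\hN}{\hat{\mathcal N}}
\newcommand{\Cc}{C_{\mathrm{com}}}
\newcommand{\bu}{\mathbf u}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\setlist{nosep}
\allowdisplaybreaks

\title{Noninteractive Commitment over Arbitrary Finite-Dimensional Quantum
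Channels with Limited or No Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the noninteractive string commitment capacity of every
finite-dimensional quantum channel at every rate $E\geq0$ of preshared
entanglement. The model, with extractable binding, is the one that Chou
recently solved for flagged Heisenberg--Weyl channels with full Fourier
support. The capacity is a single-letter concave maximization over the inputs
of a reduced form of the channel. For an injective channel $\cN$, it equals
$\max_\rho\min\{I(\rho,\cN^c),H(\rho)+E\}$, where $I(\rho,\cN^c)$ is the mutual
information of the complementary channel. We prove an exponential strong
converse for all channels. Since $E=0$ still permits a sublinear amount of
entanglement, we also determine the capacity with none. It equals the capacity
at $E=0$ if the set of outputs of some tensor power of the channel is not a
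polytope. Otherwise, it is the capacity of the classical--quantum channel formed
by the vertices of the output set. As a consequence, we obtain a closed form for
all flagged Heisenberg--Weyl channels, with no Fourier condition.
\end{abstract}

\section{Introduction}

A commitment scheme \cite{blum} lets a sender, Alice, fix a string now and
disclose it later to a receiver, Bob. An honest disclosure must be accepted
(correctness), the string must stay secret until it is disclosed (hiding), and
Alice must be unable to change it in the meantime (binding).

Noiseless communication, even quantum, cannot provide all three guarantees
against unbounded parties \cite{mayers,lochau}, but a noisy channel can
\cite{crepeau}. Winter, Nascimento, and Imai \cite{wni} showed that a classical
channel supports exactly $\max_{P_X}H(X|Y)$ committed bits per use, once every
input that can be imitated by a mixture of other inputs has been deleted.
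Hayashi and Warsi \cite{hw} proved the analogous formula for noninteractive
protocols over nonredundant classical--quantum (cq) channels. The rate for
channels with quantum inputs was posed as a question in \cite[Sec.~6]{wni}.
Chou \cite{chou} answered it for noninteractive protocols over channels that
apply a random Heisenberg--Weyl operator with index $Z$ to a qudit and leak a
classical flag $F$. If the noise has full Fourier support, the capacity at
entanglement rate $E$ is $\min\{H(Z|F),\log d+E\}$.

In this paper, we keep the noninteractive model and the security definitions of
\cite{chou} and allow an arbitrary finite-dimensional channel $\cN:A\to B$. We
first delete from the input everything that Alice can imitate. What remains is a
reduced channel whose input consists of a classical label $X$ and a quantum
system whose dimension depends on the label. Our main result is that the capacity
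at entanglement rate $E\geq0$ is
\begin{equation*}
\max_\rho\Big[H(X|B)+H(\hA|X)+\min\{H(W|X)-H(B|X),\,E\}\Big],
\end{equation*}
where $\rho$ ranges over the states of the reduced input $\hA$ and $W$ is the
environment. Above this rate, the correctness, hiding, and binding errors sum to
at least $1-2^{-cn}$ for $n$ channel uses, with hiding measured by half the trace
norm.

For achievability, Alice encodes into random entangled states of short blocks of
channel inputs, which we call letters. Bob measures a small secret sample of the
outputs, and this suffices to check an opening. The difficulty is that a general
channel is not injective, so that different inputs can have identical statistics.
A state that has full Schmidt rank with a reference held by Bob cannot be
imitated over the reduced channel, but one such reference per letter costs too
much entanglement. We therefore let $M$ letters share one reference, attached to
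a position that is in uniform superposition. The cost is $O(\log M)$ qubits.

For the converse, binding implies that the string can be read from the reduced
input, and hiding implies that it cannot be read from the output. We compare the
two by means of commuting spectrum measurements on the input, the output, and the
environment. This gives the single-letter bound and the exponential decay
together.

We also treat protocols without any entanglement, where the reference must travel
through the channel itself. If the output set of some tensor power of $\cN$ is
not a polytope, we construct a logical qubit on which Bob can estimate two
anticommuting Pauli observables, and we show that such qubits are an adequate
reference. The capacity then equals its value at $E=0$. In the remaining case,
the channel is no more useful than a cq channel.

\emph{Comparison with the most closely related work.}
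The protocol of \cite{chou} relies on a stabilizer basis that the noise permutes,
which turns the channel into a classical one. A general channel has no such
basis. The Fourier condition of \cite{chou} says precisely that the channel is
injective, and it is relaxed there only for unrestricted entanglement. The
converse in \cite{chou} is a weak converse. Our results contain
\cite[Th.~1]{chou} and, in the present model, recover the formulas of
\cite{wni,hw}. A strong converse for commitment from classical correlated sources
is given in \cite{tw}. Exponential strong converses for private communication
over quantum channels were recently proved in \cite{wildesc,cht}. Our converse
concerns a related problem, in which the decoder holds the whole channel input,
and its proof does not use those results.

Several of our tools come from earlier work. The binned random code follows
\cite{wni}, and the idea of decoding the string with the binding measurement
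follows \cite{chou}. The reduced form is an instance of the $C^*$-envelope
\cite{hamana,arveson}. The entropy estimate for the letters is of the kind used
for entanglement of assistance \cite{svw}, and confining a state to a Hamming
ball by sampling is in the spirit of \cite{bf}. The shared reference resembles a
clock register \cite{ksv}. Section~\ref{sec:none} uses the real simulation of
complex observables \cite{mmg} and a tensor-power amplification related to
\cite{mermin,kittaneh}.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model,
and Section~\ref{sec:main} states the results. Sections~\ref{sec:ach}
and~\ref{sec:conv} prove the main theorem. Section~\ref{sec:none} treats
protocols without entanglement, and Section~\ref{sec:concl} concludes.

\section{Notation}
\label{sec:notation}

Logarithms are in base two, and $h_2$ is the binary entropy. We write
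$\mathcal L(A)$ for the operators on $A$, $\|\cdot\|$ for the operator or vector
norm, $\psi$ for $\proj\psi$, and $\cN^\dagger$ for the adjoint of a channel.
Identity factors are often omitted. The symbol $\poly(n)$ stands for a polynomial
that depends only on single-letter dimensions.

An \emph{operator system} is a space of operators that contains $I$ and is closed
under adjoints. An example on a qubit is
$\mathcal Z\triangleq\operatorname{span}\{I,\sigma_X,\sigma_Z\}$. Two states
\emph{agree on} an operator system if they give the same expectation to each of
its elements.

A \emph{block system} is a space $\hA=\bigoplus_{x\in\mathcal X}A_x$ together with
the algebra $\mathcal A=\bigoplus_x\mathcal L(A_x)$. Its label $x$ is classical:
states and observables of $\hA$, alone or jointly with other systems, are block
diagonal in $x$. The blocks of $\hA^\ell$ are
$A_{x^\ell}\triangleq A_{x_1}\otimes\dots\otimes A_{x_\ell}$.

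\section{Problem Statement}
\label{sec:problem}

\subsection{Channel model}

Let $\cN:A\to B$ be a quantum channel with finite-dimensional input and output.
Fix an isometric extension $A\to BW$. Neither party has access to $W$.

\subsection{Commitment protocols}

The following definitions are those of \cite[Sec.~III]{chou}.

\begin{definition}
In a noninteractive $(n,k,K)$ protocol, Alice holds $S\in\{0,1\}^k$, and the
parties share a pure state of Schmidt rank at most $K$, of which Bob holds $B_0$.
\begin{itemize}
\item To commit, Alice uses $S$ and her share to prepare systems $A^nR_A$. She
keeps $R_A$ and sends $A^n$ through $\cN^{\otimes n}$. There is no other
communication. Bob processes $B^nB_0$ into a classical register $\Cc$ and a
quantum register $B_{\mathrm{aux}}$.
\item To reveal, Alice measures $R_A$ and sends the classical outcome
$D_{\mathrm{com}}$ over an authenticated noiseless link. From
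$(\Cc,D_{\mathrm{com}})$, Bob computes a string $\widehat S$ and a bit $J$, where
$J=0$ means acceptance.
\end{itemize}
\end{definition}

\begin{definition}
The protocol is an $(n,k,K,\alpha,\beta,\gamma)$ protocol if the following hold.
\begin{enumerate}
\item \emph{Correctness.} With honest parties,
$\Prb[J=0,\widehat S=s\mid S=s]\geq1-\alpha$ for all $s$.
\item \emph{Hiding.} For each strategy of Bob, there is a state $\tau$ such that
his state $\theta_s$ after an honest commitment to $s$ satisfies
$\|\theta_s-\tau\|_1\leq\beta$ for all $s$.
\item \emph{Binding.} For each commit strategy of Alice against an honest Bob,
there is a POVM on $B_{\mathrm{aux}}W^n$, which may depend on the value of $\Cc$,
whose outcome $\widetilde S$ satisfies
$\Prb[J=0,\widehat S\neq\widetilde S]\leq\gamma$ for all reveal strategies. We
call this measurement the extractor.
\end{enumerate}
\end{definition}

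\begin{definition}
The capacity $\Cc(E;\cN)$ is the supremum of $\liminf_n k_n/n$ over sequences of
protocols with $\alpha_n,\beta_n,\gamma_n\to0$ and
$\limsup_n n^{-1}\log K_n\leq E$. Requiring $K_n=1$ instead defines $\Cc(\cN)$,
and leaving $K_n$ unconstrained defines $\Cc^{\mathrm{EA}}(\cN)$.
\end{definition}

\section{Main Results}
\label{sec:main}

The first lemma is the quantum counterpart of deleting redundant inputs.

\begin{lemma}
\label{lem:reduced}
For every $\cN$, there are a block system $\hA$ and channels
$\mathcal C:A\to\hA$ and $\mathcal I:\hA\to A$ such that
$\hN\triangleq\cN\circ\mathcal I$ has the following properties.
\begin{enumerate}[(i)]
\item $\hN\circ\mathcal C=\cN$.
\item The identity is the only channel $\mathcal F:\mathcal A\to\mathcal A$ with
$\hN\circ\mathcal F=\hN$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduced}.
\end{proof}

We call $\hN$ a \emph{reduced form} of $\cN$ and fix any one. Let $\cN_x$ be its
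restriction to $A_x$, with isometric extension $V_x:A_x\to BW$, where $W$ is
enlarged if necessary. For a state $\rho=\bigoplus_xp(x)\rho_x$, set
$H(\hA|X)\triangleq\sum_xp(x)H(\rho_x)$, and evaluate the other entropies in
$\sum_xp(x)\proj x\otimes V_x\rho_xV_x^\dagger$. Define
\begin{align}
\Gamma(E,\rho)
&\triangleq H(X|B)+H(\hA|X)+\min\{H(W|X)-H(B|X),\,E\}\notag\\
&=H(\rho)-H(B)+\min\{H(W|X),\,H(B|X)+E\},
\label{eq:Gamma}
\end{align}
and $\Gamma(E)\triangleq\max_\rho\Gamma(E,\rho)$. Since
$H(W|X)-H(B|X)\leq H(\hA|X)$, the function $\Gamma$ is constant for
$E\geq\log\dim\hA$. We denote this constant by $\Gamma(\infty)$.

\begin{theorem}
\label{thm:main}
For every finite-dimensional channel $\cN$ and every $E\geq0$, the
noninteractive capacities are
\begin{equation*}
\Cc(E;\cN)=\Gamma(E),\qquad \Cc^{\mathrm{EA}}(\cN)=\Gamma(\infty).
\end{equation*}
Moreover, for every $\delta>0$, there are $c>0$ and $n_0$ such that every
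$(n,k,K,\alpha,\beta,\gamma)$ protocol with $n\geq n_0$ and
$k/n\geq\Gamma(n^{-1}\log K)+\delta$ satisfies
\begin{equation}
\alpha+\beta/2+\gamma\geq1-2^{-cn}.
\label{eq:sc}
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:ach} for achievability and Section~\ref{sec:conv} for the
converse.
\end{proof}

\begin{remark}
\label{rem:concave}
Let $I(\rho_x,\cN_x^c)\triangleq H(\rho_x)+H(W|X=x)-H(B|X=x)$ be the mutual
information of the channel complementary to $\cN_x$. Then,
\begin{equation*}
\Gamma(E,\rho)=H(X|B)+\min\Big\{\sum_xp(x)I(\rho_x,\cN_x^c),\,H(\hA|X)+E\Big\}.
\end{equation*}
Conditional entropy and channel mutual information are concave in the state
\cite{wilde}, so $\Gamma(E,\rho)$ is concave in $\rho$.
\end{remark}

Our second theorem concerns $K=1$. Let $\mathcal K_m$ be the convex set of all
output states of $\cN^{\otimes m}$.

\begin{theorem}
\label{thm:none}
Let $\cN$ be a finite-dimensional channel.
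\begin{enumerate}[(a)]
\item If $\mathcal K_m$ is not a polytope for some $m$, then
$\Cc(\cN)=\Gamma(0)$.
\item Otherwise, $\Cc(\cN)=\max_pH(X|B)$, evaluated in
$\sum_xp(x)\proj x\otimes\sigma_x$, where the $\sigma_x$ are the vertices of
$\mathcal K_1$.
\end{enumerate}
In both cases, a bound of the form \eqref{eq:sc} holds for protocols with $K=1$
and $k/n\geq\Cc(\cN)+\delta$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:none}.
\end{proof}

\begin{remark}
\label{rem:cases}
If $\mathcal K_1$ is a polytope, its vertices correspond to the one-dimensional
blocks of $\hA$ (Lemma~\ref{lem:polytope}). Hence, (a) applies if no block is
one-dimensional. If all blocks are one-dimensional, (b) applies and also gives
$\Gamma(0)$. Tensor powers matter only when $\mathcal K_1$ is a polytope and some
block has dimension at least two. For such channels, we do not give a finite
procedure that decides between (a) and (b).
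\end{remark}

We first specialize to channels that need no reduction.

\begin{corollary}
\label{cor:irred}
Suppose that $\dim A\geq2$ and that the operators in
$\cN^\dagger(\mathcal L(B))$ have no common nontrivial invariant subspace. This
holds, in particular, if $\cN$ is injective as a linear map. Then,
\begin{equation*}
\Cc(E;\cN)=\max_\rho\min\{I(\rho,\cN^c),\,H(\rho)+E\},\qquad
\Cc(\cN)=\Cc(0;\cN),
\end{equation*}
and $\Cc^{\mathrm{EA}}(\cN)$ is the entanglement-assisted classical capacity of
the complementary channel $\cN^c$.
\end{corollary}
\begin{proof}
By Arveson's boundary theorem \cite[Cor.~2.3 and Rem.~2.4]{arveson}, a unital
completely positive map on $\mathcal L(A)$ that fixes an irreducible operator
system is the identity. Thus, $\cN$ is its own reduced form, with one block.
Apply Remarks~\ref{rem:concave} and~\ref{rem:cases}. The entanglement-assisted
capacity of $\cN^c$ is $\max_\rho I(\rho,\cN^c)$ \cite{bsst}.
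\end{proof}

\begin{corollary}
For the qubit amplitude damping channel with damping probability $0\leq\eta<1$,
\begin{equation*}
\Cc(E;\cN)=\max_{0\leq t\leq1}
\big[h_2(t)+\min\{h_2(\eta t)-h_2((1-\eta)t),\,E\}\big].
\end{equation*}
In particular, $\Cc(\cN)=1$ for $1/2\leq\eta<1$.
\end{corollary}
\begin{proof}
The channel is injective and commutes with conjugation by $\sigma_Z$. By
concavity, an input $\operatorname{diag}(1-t,t)$ is optimal. For the last claim,
take $t=1/2$.
\end{proof}

We next return to the channels of \cite{chou}. Let $d$ be a prime power and
$\chi$ the canonical additive character of $\mathbb F_d$. For $z=(a,b)$ and
$u=(s,t)$ in $\mathbb F_d^2$, let
$\mathsf W_z|j\rangle\triangleq\chi(bj)|j+a\rangle$ and $[u,z]\triangleq ta-sb$.
For a pair $(F,Z)$ with distribution $q$, define
\begin{equation*}
\cN_q(\rho)\triangleq\sum_{f,z}q(f,z)\proj f\otimes
\mathsf W_z\rho\mathsf W_z^\dagger,\qquad
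\widehat q_f(u)\triangleq\sum_zq(f,z)\chi([u,z]).
\end{equation*}
Let $\mathcal S_q$ be the set of $u$ with $\widehat q_f(u)\neq0$ for some $f$,
and let $\mathcal G$ be the additive group that it generates. For a subgroup
$\mathcal H$, let
$\mathcal H^\perp\triangleq\{z:\chi([u,z])=1\ \forall u\in\mathcal H\}$. Set
$\mathcal G_0\triangleq\mathcal G\cap\mathcal G^\perp$.

\begin{corollary}
\label{cor:weyl}
For every $q$ and every $E\geq0$,
\begin{equation*}
\Cc(E;\cN_q)=\min\Big\{H(Z+\mathcal G^\perp|F),\;
H(Z+\mathcal G_0^\perp|F)+\frac12\log\frac{|\mathcal G|}{|\mathcal G_0|}+E\Big\},
\end{equation*}
where $Z+\mathcal H$ denotes the coset of $Z$. Moreover,
$\Cc(\cN_q)=\Cc(0;\cN_q)$.
\end{corollary}
\begin{proof}
Since $\cN_q^\dagger(\proj f\otimes\mathsf W_u)=\widehat q_f(u)\mathsf W_u$, the
range of $\cN_q^\dagger$ is spanned by the $\mathsf W_u$ with $u\in\mathcal S_q$.
They generate the algebra $\operatorname{span}\{\mathsf W_u:u\in\mathcal G\}$,
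whose center is spanned by the $\mathsf W_u$ with $u\in\mathcal G_0$. Conjugation
by the $\mathsf W_z$ permutes the $|\mathcal G_0|$ minimal central projectors
transitively, with stabilizer $\mathcal G_0^\perp$. Hence,
$\mathbb C^d=\bigoplus_xA_x\otimes\mathbb C^m$ and the algebra is
$\bigoplus_x\mathcal L(A_x)\otimes I$, where all $A_x$ have the same dimension
$D$, $|\mathcal G_0|D^2=|\mathcal G|$, and $|\mathcal G_0|Dm=d$.

Let $\mathcal C$ measure $x$ and discard $\mathbb C^m$, and let $\mathcal I$
append $I/m$. Property (i) of Lemma~\ref{lem:reduced} holds because
$(\mathcal I\circ\mathcal C)^\dagger$ fixes the algebra. Property (ii) holds
because unitaries fixed by a unital completely positive map lie in its
multiplicative domain \cite[Th.~3.18]{paulsen}, so their products are also fixed.

Conjugation by $\mathsf W_z$ induces an automorphism of $\mathcal A$ that depends
only on $z+\mathcal G^\perp$ and leaves $\Gamma(E,\cdot)$ invariant. The average of
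these automorphisms sends every state to the maximally mixed state, which is
therefore optimal by concavity. For this state, $H(\rho)=\log(d/m)$,
$H(B)=H(F)+\log d$, and
$H(B|X)=H(F)+H(Z+\mathcal G_0^\perp|F)+\log(Dm)$.

Finally, apply the $|\mathcal G|$ automorphisms to a maximally entangled state on
$A_xR$. The resulting pure states average to the maximally mixed state on
$\hA R$, which has dimension $|\mathcal G|$, so they are orthogonal. Thus,
$H(W|X)=H(BR|X)=H(F)+H(Z+\mathcal G^\perp|F)+\log m$. Substitute in
\eqref{eq:Gamma}, and use Remark~\ref{rem:cases} for $K=1$.
\end{proof}

Thus, the formula $\min\{H(Z|F),\log d+E\}$ of \cite{chou} holds at every
entanglement rate, and without entanglement, as soon as $\mathcal S_q$ generates
$\mathbb F_d^2$. It can fail otherwise. For example, the dephrasure channel with
dephasing probability $1/2$, which is excluded in \cite{chou}, has capacity equal
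to its erasure probability.

\begin{corollary}
For a cq channel $\cN(\rho)=\sum_x\langle x|\rho|x\rangle\sigma_x$, we have
$\Cc(\cN)=\Cc^{\mathrm{EA}}(\cN)=\max_pH(X|B)$, where $X$ ranges over the distinct
extreme points of $\operatorname{conv}\{\sigma_x\}$.
\end{corollary}
\begin{proof}
Keep one input per extreme point, and let $\mathcal C$ replace each other input by
a mixture with the same output. This is a reduced form whose blocks are
one-dimensional.
\end{proof}

\section{Achievability of Theorem \ref{thm:main}}
\label{sec:ach}

Section~\ref{sec:letters} constructs letters with the required entropies.
Section~\ref{sec:frames} turns them into a commitment protocol, provided that Bob
can certify them. Section~\ref{sec:reference} shows how a single reference
certifies many letters, and Section~\ref{sec:rates} computes the rate.
Throughout, $0<\epsilon<1/11$, $d_*\triangleq\max\{\dim\hA,\dim B\}$, and
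\begin{equation*}
\mathcal O\triangleq\hN^\dagger(\mathcal L(B))\subseteq\mathcal A.
\end{equation*}
Two states on $\hA^\ell R$ have the same output under $\hN^{\otimes\ell}$ exactly
when they agree on $\mathcal O^{\otimes\ell}\otimes\mathcal L(R)$.

\subsection{Letters}
\label{sec:letters}

\begin{lemma}
\label{lem:letters}
Fix $\rho=\bigoplus_xp(x)\rho_x$ and $E\geq0$. For infinitely many $\ell$, there
are a unit vector $|\psi_0\rangle^{A_0R}$ with
$\dim R\leq\min\{2^{\ell E},d_*^\ell\}$, a random variable $U$ with finite range,
and unitaries $O_u$ from $A_0$ onto blocks $A_{x^\ell(u)}$, with the following
properties. Every symbol of $x^\ell(u)$ lies in the support of $p$, and the
letters $|\psi_u\rangle\triangleq O_u|\psi_0\rangle$ satisfy
\begin{equation*}
a-I_0\geq\ell\,(\Gamma(E,\rho)-\epsilon),
\end{equation*}
where $a\triangleq-\log\|\E\psi_U\|$ and $I_0$ is the Holevo information of the
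output ensemble $\hN^{\otimes\ell}(\psi_U)$ on $B^\ell R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:letters}.
\end{proof}

Fix such letters. Write $G\triangleq\hA^\ell R$, where $R$ is held by Bob, and
$\mathcal O_G\triangleq\mathcal O^{\otimes\ell}\otimes\mathcal L(R)$. Both $G$ and
$B^\ell R$ have dimension at most $d_*^{2\ell}$, so $0\leq a\leq2\ell\log d_*$.
Call projectors $Q_u$ on $G$ \emph{admissible} if
\begin{equation*}
\operatorname{rank}Q_u\leq2,\qquad\|\E Q_U\|\leq2^{1-a}/\epsilon.
\end{equation*}
The choice $Q_u=\psi_u$ is admissible. Rank two will be needed only in
Section~\ref{sec:none}.

\subsection{Commitment from certified frames}
\label{sec:frames}

A \emph{frame} is a system $G_1\cdots G_MG_0$, where $G_1,\dots,G_M$ are copies of
$G$, and $G_0$ consists of further channel inputs and of registers held by Bob.
Let $\mathcal M$ apply $\hN$ to every channel input of the frame, and let $g$ be
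the output dimension of $G_0$.

\begin{definition}
A frame is \emph{certified} if there are admissible $Q_u$ and, for each
$\bu=(u_1,\dots,u_M)$, a state $\omega_\bu$ and a Hermitian operator $h_\bu$ in
the range of $\mathcal M^\dagger$ such that
\begin{enumerate}[(C1)]
\item $\Tr[\omega_\bu(\psi_{u_1}\otimes\dots\otimes\psi_{u_M})]\geq1-\epsilon$;
\item $h_\bu\geq\bar q_\bu\triangleq\frac1M\sum_{i=1}^M(I-Q_{u_i})^{G_i}$;
\item $\Tr[\omega_\bu h_\bu]\leq6\epsilon$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:code}
Suppose that Alice can prepare every $\omega_\bu$ of a certified frame by acting
on her share of one fixed pure state. Then, there are protocols over $\cN$ that
use $N$ frames and $N$ copies of this state, whose errors vanish as $N\to\infty$,
and for which
\begin{equation}
\liminf_{N\to\infty}\frac{k}{NM}\geq
a-I_0-48\sqrt\epsilon\,\ell\log d_*-\log\frac1\epsilon-8-\frac{2\log g}M.
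\label{eq:rate}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right-hand side is positive. An honest Alice applies
$\mathcal I$ before each channel use. Since $\cN=\hN\circ\mathcal C$, we can
describe the input of any Alice by its image under $\mathcal C$, which we call the
reduced input.

\emph{The test.} Fix an informationally complete POVM $\{F_y\}$ on the output of a
frame, and write $h_\bu=\sum_yf_\bu(y)\mathcal M^\dagger(F_y)$ with $f_\bu$ real.
During the commit phase, Bob selects each frame independently with probability
$\epsilon$. He measures the selected frames and stores the others in
$B_{\mathrm{aux}}$. Given a claimed sequence $v=(\bu_1,\dots,\bu_N)$ of $NM$
letters, frame $j$ scores $f_{\bu_j}(y_j)/\epsilon$ if it was selected, and zero
otherwise. The test passes if at most $2\epsilon N$ frames were selected and the
total score is at most $7\epsilon N$. This test uses only classical data. By (C3)
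and Hoeffding's inequality, $\bigotimes_j\omega_{\bu_j}$ passes with probability
$1-o(1)$, uniformly in $v$.

Let $\mathsf N_v\triangleq\sum_{i=1}^{NM}(I-Q_{v_i})$, where $v_i$ is the $i$th
letter of $v$ and the $i$th term acts on the $i$th copy of $G$. Let $\Pi_v$ and
$\Pi_v^+$ be its spectral projectors onto eigenvalues at most $9\epsilon NM$ and
$11\epsilon NM$, respectively. Let $\mathsf A_v$ be the operator on the reduced
input that gives the probability of passing. With $z_*\geq1$ a bound on the
absolute scores and $\lambda\triangleq\epsilon/z_*^2$, we have
\begin{align*}
\mathsf A_v
&\overset{(a)}{\leq}\mathrm e^{7\lambda\epsilon N}
\bigotimes_{j=1}^N\big((1+\lambda^2z_*^2)I-\lambda h_{\bu_j}\big)\\
&\overset{(b)}{\leq}
\exp\big(7\lambda\epsilon N+\lambda^2z_*^2N-\lambda\mathsf N_v/M\big),
\end{align*}
where $(a)$ bounds the indicator of passing by
$\exp(\lambda(7\epsilon N-\text{total score}))$ and uses
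$\mathrm e^{-t}\leq1-t+t^2$ for $|t|\leq1$ in each frame, and $(b)$ uses (C2) and
$1+t\leq\mathrm e^t$. Both steps use that tensor products preserve the order of
positive operators. Hence,
\begin{equation}
\|(I-\Pi_v)\mathsf A_v(I-\Pi_v)\|\leq\mathrm e^{-N\epsilon^2/z_*^2}.
\label{eq:outside}
\end{equation}

\emph{The code.} Choose integers $k$ and $k'$ by
\begin{align*}
k+k'&=\big\lfloor NM\big(a-44\epsilon\ell\log d_*-\log(1/\epsilon)-5\big)
\big\rfloor,\\
k'&=\big\lceil NM\big(I_0+4\sqrt\epsilon\,\ell\log d_*+3\big)+2N\log g\big\rceil.
\end{align*}
For each index $c=(s,r)\in\{0,1\}^k\times\{0,1\}^{k'}$, draw a sequence $v(c)$ of
independent copies of $U$. We abbreviate the subscript $v(c)$ by $c$. The
projector $\Pi_c^+$ is a sum of at most $2^{NM}$ tensor products, each with at
most $11\epsilon NM$ factors $I-Q_{v_i}$ and all other factors $Q_{v_i}$.
Admissibility and $a\leq2\ell\log d_*$ give
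\begin{equation*}
\Tr\Pi_c^+\leq\big(4\,d_*^{22\epsilon\ell}\big)^{NM},\qquad
\|\E\Pi_c^+\|\leq\big(4\epsilon^{-1}2^{-a}d_*^{22\epsilon\ell}\big)^{NM}.
\end{equation*}
Therefore, $\E\sum_{c'\neq c}\Tr[\Pi_c^+\Pi_{c'}^+]\leq2^{-NM}$. Call $c$
\emph{good} if this sum is at most $2^{-NM/2}$. Each index is good with
probability $1-o(1)$.

Let $\Lambda_c\triangleq\Sigma^{-1/2}\Pi_c^+\Sigma^{-1/2}$, where
$\Sigma\triangleq\sum_c\Pi_c^+$, and complete these operators to a POVM. The
Hayashi--Nagaoka inequality \cite[Lem.~2]{hn} gives
$I-\Lambda_c\leq2(I-\Pi_c^+)+4\sum_{c'\neq c}\Pi_{c'}^+$. Thus, for good $c$,
\begin{equation}
\|\Pi_c^+(I-\Lambda_c)\Pi_c^+\|\leq4\cdot2^{-NM/2}.
\label{eq:inside}
\end{equation}
To commit to $s$, Alice picks $r$ uniformly and prepares the frame states for
$v(s,r)$. To reveal, she sends $c=(s,r)$. Bob accepts $s$ if $c$ is good and
$v(c)$ passes the test.

\emph{Correctness and hiding.} By (C1), the marginal of $\omega_\bu$ on
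$G_1\cdots G_M$ is within $2\sqrt\epsilon$ of $\bigotimes_i\psi_{u_i}$ in trace
norm. By the Fannes--Audenaert inequality \cite{wilde}, the Holevo information of
the output of one frame is at most
$MI_0+4\sqrt\epsilon\,M\ell\log d_*+2+2\log g$, where the last term accounts for
$G_0$. This is at most $k'/N-1$. The covering lemma \cite{aw,wilde} states that,
for a random list whose rate exceeds the Holevo information by a constant, the
expected trace distance between the average output of the list and the mean
output tends to zero. The mean output does not depend on $s$.

For each $s$, add this distance to the fraction of $r$ for which $(s,r)$ is not
good. For some codebook, the average of this sum over $s$ is $o(1)$. Keep the
better half of the strings $s$, at a cost of one bit, and let Bob reject the
others. Then $\alpha\to0$. Also, $\beta\to0$, because any strategy of Bob is a
channel applied to the outputs and his registers.

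\emph{Binding.} In each unselected frame, the extractor holds Bob's registers and
both outputs of every channel isometry. It inverts the isometries and applies
$\mathcal C$, which recovers the reduced input of these frames. It puts fixed
states in place of the letters of the selected frames, measures $\{\Lambda_c\}$,
and outputs the string in the resulting index, or a default string if that string
was discarded.

Fix a good $c$. Let $\mathsf E_c$ be the operator on the reduced input for the
event that $v(c)$ passes and the extracted index is not $c$. Then
$0\leq\mathsf E_c\leq\mathsf A_c$. Replacing at most $2\epsilon N$ frames of a
state supported on $\Pi_c$ gives a state supported on $\Pi_c^+$. Hence,
\eqref{eq:inside} yields $\|\Pi_c\mathsf E_c\Pi_c\|\leq4\cdot2^{-NM/2}$. Together
with \eqref{eq:outside},
\begin{equation*}
\|\mathsf E_c\|^{1/2}
\leq\|\mathsf E_c^{1/2}\Pi_c\|+\|\mathsf E_c^{1/2}(I-\Pi_c)\|
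\leq2\cdot2^{-NM/4}+\mathrm e^{-N\epsilon^2/(2z_*^2)}.
\end{equation*}
Alice's reveal measurement acts only on $R_A$, so it commutes with the channel,
with Bob's operations, and with the extractor. Conditioned on her announcing $c$,
the reduced input is in some state that is independent of Bob's selection. Thus,
$\gamma\leq\max_{c\text{ good}}\|\mathsf E_c\|\to0$.
\end{proof}

\subsection{Certification with a shared reference}
\label{sec:reference}

The next lemma is the reason for passing to the reduced form.

\begin{lemma}
\label{lem:rigid}
Let $\Psi$ be a pure state on $A_{x^\ell}R'$ whose marginal on $A_{x^\ell}$ has
full rank. If a state $\omega$ on $\hA^\ell R'$ satisfies
$\hN^{\otimes\ell}(\omega)=\hN^{\otimes\ell}(\Psi)$, then $\omega=\Psi$.
\end{lemma}
\begin{proof}
The two states have the same marginal on $R'$, so we restrict $R'$ to its support.
After conjugating both by an invertible operator on $R'$, we may assume that
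$\Psi=\bigotimes_i\Phi_i$, with $\Phi_i$ maximally entangled on $A_{x_i}R'_i$. The
marginal of $\omega$ on the $i$th input and $R'_i$ is then the Choi state of a
channel $\mathcal F_i:\mathcal L(A_{x_i})\to\mathcal A$ with
$\hN\circ\mathcal F_i=\cN_{x_i}$. Extend $\mathcal F_i$ by the identity on the
other blocks. By Lemma~\ref{lem:reduced}(ii), this marginal is $\Phi_i$. A state
with pure marginals is their product.
\end{proof}

\begin{definition}
A \emph{reference} for the letters consists of a system $Y$, an operator system
$\mathcal T$ on $Y$, a projector $P_0\in\mathcal T$, admissible $Q_u$, and pure
states $\Psi_u$ on $GY$ such that
\begin{enumerate}[(R1)]
\item $P_0|\Psi_u\rangle=|\psi_u\rangle|e\rangle$, where $|e\rangle$ does not
depend on $u$ and $\langle e|e\rangle\geq1-\epsilon$;
\item every state $\omega$ that agrees with $\Psi_u$ on
$\mathcal O_G\otimes\mathcal T$ satisfies
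$\Tr[\omega((I-Q_u)\otimes P_0)]\leq\epsilon$.
\end{enumerate}
\end{definition}

Let $M$ be a power of two, and let $L$ be a pointer register of $\log M$ qubits
with computational basis $|1\rangle,\dots,|M\rangle$. Define
\begin{equation}
|\Omega_\bu\rangle\triangleq\frac1{\sqrt M}\sum_{i=1}^M
|i\rangle^L\otimes|\Psi_{u_i}\rangle^{G_iY}\otimes
\bigotimes_{j\neq i}|\psi_{u_j}\rangle^{G_j}.
\label{eq:Omega}
\end{equation}

\begin{lemma}
\label{lem:share}
Given a reference, $\Omega_\bu$ satisfies (C1), and there are Hermitian operators
$h_\bu\in\mathcal O_G^{\otimes M}\otimes\mathcal T\otimes
\mathcal Z^{\otimes\log M}$
that satisfy (C2) and $\Tr[\Omega_\bu h_\bu]\leq5\epsilon$. Their norms are
bounded independently of $M$ and $\bu$.
\end{lemma}
\begin{proof}
Let $b_u\triangleq(I-Q_u)\otimes P_0$. Let $f$ range over the Hermitian elements
of $\mathcal O_G\otimes\mathcal T$ and $\omega$ over the compact set of states.
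The minimax theorem gives
\begin{equation*}
\inf_f\big(\lambda_{\max}(b_u-f)+\Tr[\Psi_uf]\big)
=\max_\omega\inf_f\big(\Tr[\omega b_u]+\Tr[(\Psi_u-\omega)f]\big)\leq\epsilon,
\end{equation*}
where the inequality holds by (R2), since the inner infimum is $-\infty$ unless
$\omega$ agrees with $\Psi_u$. Taking $h_u\triangleq f+\lambda_{\max}(b_u-f)I$ for
a nearly optimal $f$ gives $h_u\in\mathcal O_G\otimes\mathcal T$ with
$h_u\geq b_u$ and $\Tr[\Psi_uh_u]\leq2\epsilon$.

Let $P_+$ project $L$ onto the uniform superposition $|+\rangle$, and set
\begin{equation*}
h_\bu\triangleq2\sum_{i=1}^M\proj i^L\otimes h_{u_i}^{G_iY}
+3P_0\otimes(I-P_+)+(I-P_0).
\end{equation*}
Both $\proj i$ and $P_+$ lie in $\mathcal Z^{\otimes\log M}$, and
$\|h_\bu\|\leq2\max_u\|h_u\|+4$. By (R1),
$P_0|\Omega_\bu\rangle=|+\rangle|e\rangle\bigotimes_i|\psi_{u_i}\rangle$. This
proves (C1), and the three terms of $h_\bu$ have expectations at most $4\epsilon$,
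$0$, and $\epsilon$.

For (C2), consider the projector
$q\triangleq\sum_i\proj i\otimes(I-Q_{u_i})^{G_i}$. From $qP_+=q-q(I-P_+)$, we get
$P_+qP_+\leq2q+2(I-P_+)$. Since $P_+qP_+=P_+\otimes\bar q_\bu$ and
$\bar q_\bu\leq I$, it follows that $\bar q_\bu\leq2q+3(I-P_+)$. Hence,
\begin{equation*}
h_\bu\geq P_0\otimes\big(2q+3(I-P_+)\big)+(I-P_0)\geq\bar q_\bu.\qedhere
\end{equation*}
\end{proof}

\subsection{Achievable rates}
\label{sec:rates}

Take $\rho$ that attains $\Gamma(E)$, and let $D\triangleq\dim A_0$. Let $R_0$
have basis $|0\rangle,\dots,|D\rangle$, fix a unit vector $|r_0\rangle^R$, and
define
\begin{equation}
|\Psi_u\rangle\triangleq O_u\Big(\sqrt{1-\epsilon}\,|\psi_0\rangle^{A_0R}
|0\rangle^{R_0}+\sqrt{\epsilon/D}\sum_{j=1}^D
|j\rangle^{A_0}|r_0\rangle^R|j\rangle^{R_0}\Big).
\label{eq:Psi}
\end{equation}
The marginal of $\Psi_u$ on $A_{x^\ell(u)}$ has full rank. By
Lemma~\ref{lem:rigid}, we obtain a reference with $Y=R_0$,
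$\mathcal T=\mathcal L(R_0)$, $P_0=\proj0$, and $Q_u=\psi_u$.
Lemma~\ref{lem:share} then gives a certified frame in which Bob holds $G_0=R_0L$,
so that $g=M(D+1)$.

The state $\Omega_\bu$ results from applying
$O_{u_1}\otimes\dots\otimes O_{u_M}$ to one fixed pure state, of Schmidt rank at
most $2^{M\ell E}g$. Lemma~\ref{lem:code} therefore applies, with $M\ell$ channel
uses per frame. The entanglement rate is at most $E+(\log g)/(M\ell)$, and the
commitment rate is at least
\begin{equation*}
\Gamma(E)-\epsilon-48\sqrt\epsilon\log d_*
-\frac{\log(1/\epsilon)+8}{\ell}-\frac{2\log g}{M\ell}.
\end{equation*}
Given $\delta>0$, choose $\epsilon$ small, then $\ell$ large, and then $M$ large.
This achieves rate $\Gamma(E)-\delta$ with entanglement rate $E+\delta$. If $n$ is
not a multiple of the frame length, the leftover uses are ignored. Letting
$\delta$ tend to zero slowly enough with $n$ gives $\Cc(E;\cN)\geq\Gamma(E)$.

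\section{Converse of Theorem \ref{thm:main}}
\label{sec:conv}

We begin with a bound on the length of a string that is visible at the input and
hidden at the output. It does not use Lemma~\ref{lem:reduced}(ii), so it holds for
any finite family $\{\cN_x\}$, with $\Gamma$ defined by \eqref{eq:Gamma}.

\begin{lemma}
\label{lem:conv}
For every $\delta>0$, there is $c>0$ such that the following holds for all large
$n$ and all $K$. Let $\rho_s$, $s\in\{0,1\}^k$, be states on $\hA^nB_0$ with
$\dim B_0\leq K$ and $k/n\geq\Gamma(n^{-1}\log K)+\delta$. Suppose that
\begin{equation*}
\hN^{\otimes n}(\rho_s)\leq\tau+\Delta_s,\qquad
\tau,\Delta_s\geq0,\quad\Tr\tau\leq1,\quad\Tr\Delta_s\leq\beta/2.
\end{equation*}
Then, for every POVM $\{\Lambda_s\}$,
\begin{equation*}
\Big(2^{-k}\sum_s\Tr[\Lambda_s\rho_s]\Big)^{1/2}\leq\sqrt{\beta/2}+2^{-cn}.
\end{equation*}
\end{lemma}

\begin{proof}
We use three standard facts about the permutation action on $m$ copies of a space
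of fixed dimension \cite{kw,cm,ckr}. Let $P_\lambda$ be the isotypic projector of
a partition $\lambda$ of $m$. At most $\poly(m)$ of these are nonzero.
\begin{enumerate}[(F1)]
\item $\Tr P_\lambda\leq\poly(m)2^{mH(\lambda/m)}$, and the corresponding
irreducible representation has dimension at least $2^{mH(\lambda/m)}/\poly(m)$. By
Schur's lemma, a permutation-invariant $\Xi\geq0$ therefore satisfies
$\|P_\lambda\Xi P_\lambda\|\leq\poly(m)2^{-mH(\lambda/m)}\Tr\Xi$.
\item $\Tr[P_\lambda\sigma^{\otimes m}]\leq\poly(m)2^{-mD(\lambda/m\|r)}$, where
$r$ is the spectrum of $\sigma$ in decreasing order.
\item Every permutation-invariant state is at most $\poly(m)$ times a mixture of
states $\sigma^{\otimes m}$.
\end{enumerate}

\emph{Empirical entropies.} Let $V:\hA^n\to X^nB^nW^n$ be the isometry that acts
on $A_{x^n}$ as $|x^n\rangle\otimes\bigotimes_iV_{x_i}$. Consider $x^n$ of type
$\hat p$ and a tuple $\lambda=(\lambda_x)_x$, where $\lambda_x$ is a partition of
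$n\hat p(x)$. Let $P_\lambda\triangleq\bigotimes_xP_{\lambda_x}$, where the factor
$x$ acts on the positions with $x_i=x$, and let
$\bar H(\lambda)\triangleq\sum_x\hat p(x)H(\lambda_x/(n\hat p(x)))$. For three such
tuples $\lambda,\mu,\nu$ and a partition $\xi$ of $n$, put
$\zeta\triangleq(\hat p,\lambda,\mu,\nu,\xi)$ and
\begin{equation*}
\Pi_\zeta\triangleq\sum_{x^n\text{ of type }\hat p}\proj{x^n}\otimes
P_\lambda^{B^nW^n}P_\mu^{B^n}P_\nu^{W^n}P_\xi^{B^n}.
\end{equation*}
The four factors commute. Indeed, the first three represent central elements of
the group algebra of the stabilizer of $x^n$, and the last commutes with all
permutations of $B^n$. Thus, $\{\Pi_\zeta\}$ is a projective measurement with
$\poly(n)$ outcomes, and each $\Pi_\zeta$ is permutation invariant. With
$E_n\triangleq n^{-1}\log K$, define
\begin{equation*}
\phi(\zeta)\triangleq H(\hat p)+\bar H(\lambda)-H(\xi/n)
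+\min\{\bar H(\nu),\,\bar H(\mu)+E_n\},
\end{equation*}
and let $\Pi$ be the sum of the $\Pi_\zeta$ with
$\phi(\zeta)\leq\Gamma(E_n)+\delta/2$.

Take the input $\rho^{\otimes n}$ with $\rho=\bigoplus_xp(x)\rho_x$. By (F2) and
the method of types, the probability of $(\hat p,\mu)$ is at most
$\poly(n)2^{-nD}$. Here $D$ is the relative entropy from $(\mu_{x,j}/n)_{x,j}$ to
$(p(x)r_{x,j})_{x,j}$, and $r_x$ is the spectrum of $\cN_x(\rho_x)$. Analogous
bounds hold for $(\hat p,\lambda)$, $(\hat p,\nu)$, and $\xi$. By Pinsker's
inequality and uniform continuity of entropy, the five entropies in $\phi(\zeta)$
are within $\delta/10$ of $H(X)$, $H(\hA|X)$, $H(B)$, $H(W|X)$, and $H(B|X)$,
respectively, except with exponentially small probability, uniformly in $\rho$. In
that event, $\phi(\zeta)\leq\Gamma(E_n,\rho)+\delta/2$, whatever the value of $K$.

The operator $V^\dagger(I-\Pi)V$ is block diagonal and permutation invariant.
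Applying (F3) to its normalized top eigenprojector gives $c'>0$, independent of
$K$, such that, for large $n$,
\begin{equation}
\|(I-\Pi)V\|\leq2^{-c'n}.
\label{eq:atypical}
\end{equation}

\emph{Separating the hiding error.} Let $|\rho_s\rangle$ purify $\rho_s$. With
inverses taken on supports, define
\begin{equation*}
|a_s\rangle\triangleq\tau(\tau+\Delta_s)^{-1}V|\rho_s\rangle,\qquad
|b_s\rangle\triangleq\Delta_s(\tau+\Delta_s)^{-1}V|\rho_s\rangle.
\end{equation*}
Then, $V|\rho_s\rangle=|a_s\rangle+|b_s\rangle$. The marginal of $a_s$ on $B^nB_0$
is at most $\tau(\tau+\Delta_s)^{-1}\tau\leq\tau$. Likewise, that of $b_s$ is at
most $\Delta_s$, so $\langle b_s|b_s\rangle\leq\beta/2$. We have
\begin{equation}
|\rho_s\rangle=V^\dagger\Pi|a_s\rangle+V^\dagger\Pi|b_s\rangle
+V^\dagger(I-\Pi)V|\rho_s\rangle.
\label{eq:split}
\end{equation}

\emph{The main term.} We may take the $\Lambda_s$ block diagonal. Fix $\zeta$, and
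set $r\triangleq\min\{\Tr P_\nu^{W^n},K\Tr P_\mu^{B^n}\}$. A vector
$|\varphi\rangle$ of Schmidt rank at most $r$ between two systems satisfies
$\varphi\leq r\,\varphi^{(1)}\otimes I$, where $\varphi^{(1)}$ is its first
marginal. Every vector in the range of $P_\mu^{B^n}P_\nu^{W^n}$ has Schmidt rank at
most $r$ between $B^nB_0$ and $W^n$. By decomposing into pure states, we see that
the marginal on $B^nB_0W^n$ of $P_\mu P_\nu P_\xi\langle x^n|a_s\rangle$ is at most
$r\,P_\mu P_\xi\tau P_\xi P_\mu\otimes I^{W^n}$. Therefore, with sums over $x^n$ of
type $\hat p$,
\begin{align*}
\sum_s\big\|\Lambda_s^{1/2}V^\dagger\Pi_\zeta|a_s\rangle\big\|^2
&\overset{(a)}{\leq}r\sum_{x^n}\sum_s\Tr\big[\Lambda_sP_\lambda^{A_{x^n}}
\cN_{x^n}^\dagger(P_\mu P_\xi\tau P_\xi P_\mu)P_\lambda^{A_{x^n}}\big]\\
&\overset{(b)}{=}r\Tr[\tau P_\xi\Xi P_\xi]\\
&\overset{(c)}{\leq}\poly(n)2^{n\phi(\zeta)}.
\end{align*}
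Here $(a)$ holds because $\bigotimes_iV_{x_i}$ intertwines the actions of the
stabilizer of $x^n$, and hence the projectors $P_\lambda$. In $(b)$, we use
$\sum_s\Lambda_s=I$ and set
$\Xi\triangleq\sum_{x^n}P_\mu\cN_{x^n}(P_\lambda^{A_{x^n}})P_\mu$. Step $(c)$ holds
by (F1), because $\Xi$ is permutation invariant and
$\Tr\Xi\leq\poly(n)2^{n(H(\hat p)+\bar H(\lambda))}$.

Finally, apply the triangle inequality for the seminorm
$(2^{-k}\sum_s\|\Lambda_s^{1/2}|\cdot_s\rangle\|^2)^{1/2}$ to \eqref{eq:split} and
to the sum that defines $\Pi$. By \eqref{eq:atypical}, the result is at most
$\poly(n)2^{-n\delta/4}+\sqrt{\beta/2}+2^{-c'n}$.
\end{proof}

Now fix an $(n,k,K,\alpha,\beta,\gamma)$ protocol, and restrict $B_0$ to the
support of Bob's share. Consider the following commit strategy. Alice draws $S$
uniformly, runs the honest commit map, and applies
$(\mathcal I\circ\mathcal C)^{\otimes n}$ to $A^n$ before sending it. Let $\rho_s$
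be the state on $\hA^nB_0$ just after $\mathcal C^{\otimes n}$, given $S=s$.

By Lemma~\ref{lem:reduced}(i), the state of $SR_AB^nB_0$ is the honest one. If
Alice reveals honestly, Bob therefore accepts $S$ with probability at least
$1-\alpha$. The extractor for this strategy must then return $S$ with probability
at least $1-\alpha-\gamma$. Composing $\mathcal I^{\otimes n}$, the channel
isometries, Bob's commit operation, and the extractor gives a POVM on $\hA^nB_0$
with this success probability.

Hiding, applied to a receiver who stores everything, gives a state $\tau$ with
$\|\hN^{\otimes n}(\rho_s)-\tau\|_1\leq\beta$. Let $\Delta_s$ be the positive part
of this difference, and compress $\tau$ and $\Delta_s$ to the restricted $B_0$ if
necessary. If $k/n\geq\Gamma(n^{-1}\log K)+\delta$, Lemma~\ref{lem:conv} gives
\begin{equation*}
1-\alpha-\gamma\leq\big(\sqrt{\beta/2}+2^{-cn}\big)^2,
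\end{equation*}
which implies \eqref{eq:sc} with a smaller $c$. Since $\Gamma$ is continuous and
nondecreasing, we obtain $\Cc(E;\cN)\leq\Gamma(E)$ and
$\Cc^{\mathrm{EA}}(\cN)\leq\Gamma(\infty)$.

\section{Protocols without Entanglement}
\label{sec:none}

For $E=0$, the register $R$ of Lemma~\ref{lem:letters} is trivial, so entanglement
was used only for the reference and the pointer. We now send both through the
channel. Section~\ref{sec:outputs} constructs qubits on which the observables in
$\mathcal Z$ are available to Bob. Section~\ref{sec:real} builds a reference from
such qubits, and Section~\ref{sec:proofnone} proves Theorem~\ref{thm:none}.

\subsection{Output sets and logical qubits}
\label{sec:outputs}

\begin{lemma}
\label{lem:polytope}
If $\mathcal K_1$ is a polytope, then $\hN$ maps the one-dimensional blocks of
$\hA$ bijectively onto its vertices. If $\mathcal K_m$ is also a polytope, then it
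is the convex hull of the $m$-fold tensor products of these vertices.
\end{lemma}

\begin{lemma}
\label{lem:qubit}
If $\mathcal K_m$ is not a polytope, then there is $0<\kappa<1$ such that, for all
large $j$, there are channels $\mathcal E_j:\mathbb C^2\to\hA^{mj}$ and
$\mathcal D_j:\hA^{mj}\to\mathbb C^2$ with
\begin{equation*}
\mathcal D_j^\dagger(\mathcal Z)\subseteq\mathcal O^{\otimes mj},\qquad
\|\mathcal D_j\circ\mathcal E_j-\id\|_\diamond=O(\kappa^j).
\end{equation*}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:outputs}. Neither party implements
$\mathcal D_j$. It serves only to transfer operator inequalities from the logical
qubit to the channel inputs.

\subsection{A reference tested in two bases}
\label{sec:real}

The observables in $\mathcal Z$ cannot distinguish a state from its transpose. The
next proof shows that either one extra channel use removes this ambiguity, or the
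ambiguity is a symmetry of the channel and merely doubles each letter.

\begin{lemma}
\label{lem:real}
If $R$ is trivial, the letters have a reference in which $Y$ consists of one copy
of $\hA$ and some number $D'$ of qubits, and
$\mathcal T=\mathcal O\otimes\mathcal Z^{\otimes D'}$.
\end{lemma}
\begin{proof}
Let $\top$ denote transposition in fixed bases adapted to the blocks. Let $A'$ be
a copy of $\hA$, let $R_1$ have dimension $\dim\hA$, and let $C$ be a qubit with
$\sigma_Y$ eigenvectors $|{\pm\mathrm i}\rangle$. With $\Psi_u$ as in
\eqref{eq:Psi} and a pure state $\varphi$ to be chosen, we use the states
\begin{equation}
|\Psi_u\rangle^{\hA^\ell R_0}|\varphi\rangle^{A'R_1}|{+\mathrm i}\rangle^C
\label{eq:realstate}
\end{equation}
and the projector $P_0=\proj0^{R_0}$. Then (R1) holds.

Let $D'\triangleq\dim(R_0R_1C)$, and identify the basis vectors of $R_0R_1C$ with
the strings of weight one on $D'$ qubits. The system $\mathcal Z^{\otimes D'}$
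contains all diagonal operators, including $P_0$ and the projector onto weight
one. It also contains $\sigma_X^{(i)}\sigma_X^{(j)}$, whose compression to weight
one is $|i\rangle\!\langle j|+|j\rangle\!\langle i|$. Let $\omega$ agree with
\eqref{eq:realstate} on $\mathcal O^{\otimes\ell}\otimes\mathcal T$. Then $\omega$
is supported on weight one, and it agrees with \eqref{eq:realstate} on the product
of $\mathcal O^{\otimes(\ell+1)}$ with every symmetric matrix on $R_0R_1C$.

For every operator $f$ on $R_0R_1$, the matrix
$f\otimes\proj{{+\mathrm i}}+f^\top\otimes\proj{{-\mathrm i}}$ is symmetric. Hence,
$\omega_\pm\triangleq\langle\pm\mathrm i|\omega|{\pm\mathrm i}\rangle$ satisfy
\begin{equation}
\hN^{\otimes(\ell+1)}(\omega_+)
+\big(\hN^{\otimes(\ell+1)}\otimes\top^{R_0R_1}\big)(\omega_-)
=\hN^{\otimes(\ell+1)}(\Psi_u\otimes\varphi).
\label{eq:pm}
\end{equation}
Let $\mathcal K$ be the set of images under $\hN$ of states on $A'R_1$, and let
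$\mathcal K'$ be the image of $\mathcal K$ under $\top^{R_1}$.

\emph{Case 1: $\mathcal K\neq\mathcal K'$.} Since $\top^{R_1}$ is an involution,
$\mathcal K\not\subseteq\mathcal K'$. Thus,
$\operatorname{conv}(\mathcal K\cup\mathcal K')$ has an extreme point outside
$\mathcal K'$. It is an extreme point of $\mathcal K$, so it is the output of a
pure state, which we take as $\varphi$. The corresponding marginal of
\eqref{eq:pm} writes this point as a mixture with weight $\Tr\omega_-$ on
$\mathcal K'$. Hence, $\omega_-=0$. By \eqref{eq:pm} and Lemma~\ref{lem:rigid},
the marginal of $\omega$ on $\hA^\ell R_0$ is $\Psi_u$, so (R2) holds with
$Q_u=\psi_u$.

\emph{Case 2: $\mathcal K=\mathcal K'$.} Take any pure $\varphi$. The partial
transpose of the Choi state of $\hN$ is the Choi matrix of $\hN\circ\top$, and it
lies in $\mathcal K$. A preimage of it is maximally mixed on $R_1$, so it defines
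a channel $\Theta:\mathcal A\to\mathcal A$ with $\hN\circ\Theta=\hN\circ\top$. Put
$\vartheta\triangleq\Theta\circ\top$, so that $\hN\circ\vartheta=\hN$.

The map $\vartheta^2=\Theta\circ(\top\circ\Theta\circ\top)$ is a channel, so it is
the identity by Lemma~\ref{lem:reduced}(ii). Thus, $\Theta$ has an inverse that is
a channel. By the Schwarz inequality, $\Theta^\dagger$ is then a $*$-automorphism
of $\mathcal A$, so $\Theta$ permutes blocks of equal dimension and acts unitarily
on them. In particular, $\vartheta^{\otimes\ell}=\Theta^{\otimes\ell}\circ\top$
preserves spectra.

Trace out $A'R_1$ from $\omega_\pm$, keeping the notation. The operator
$\omega_-'\triangleq(\vartheta^{\otimes\ell}\otimes\top^{R_0})(\omega_-)
=\Theta^{\otimes\ell}(\omega_-^\top)$ is positive. By \eqref{eq:pm},
$\omega_++\omega_-'$ has the same output as $\Psi_u$, so it equals $\Psi_u$ by
Lemma~\ref{lem:rigid}. As $\Psi_u$ is pure, $\omega_+=w\Psi_u$ and
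$\omega_-'=(1-w)\Psi_u$ for some $w\in[0,1]$. Writing
$\psi_u'\triangleq\vartheta^{\otimes\ell}(\psi_u)$, which is pure, the marginal of
$P_0\omega P_0$ on $\hA^\ell$ is
\begin{equation*}
(1-\epsilon)\big(w\psi_u+(1-w)\psi_u'\big).
\end{equation*}
Let $Q_u$ be the spectral projector of $\psi_u+\psi_u'$ onto eigenvalues at least
$\epsilon$. The compressions of $\psi_u$ and $\psi_u'$ to $I-Q_u$ have rank at most
one and norm at most $\epsilon$, which proves (R2). Finally, $Q_u$ has rank at
most two, $Q_u\leq(\psi_u+\psi_u')/\epsilon$, and
$\|\E\psi_U'\|=\|\E\psi_U\|=2^{-a}$. Hence, the $Q_u$ are admissible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:none}}
\label{sec:proofnone}

\emph{Part (a).} The converse is the case $K=1$ of Theorem~\ref{thm:main}. For
achievability, take the letters for $E=0$ and an optimal $\rho$, and apply
Lemma~\ref{lem:share} to the reference of Lemma~\ref{lem:real}. Apart from channel
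inputs, the state \eqref{eq:Omega} involves $b\triangleq D'+\log M$ qubits, on
which $h_\bu$ uses only $\mathcal Z^{\otimes b}$. Set
$j\triangleq\lceil\sqrt M\rceil$ and
\begin{equation*}
\omega_\bu\triangleq\mathcal E_j^{\otimes b}(\Omega_\bu),\qquad
h_\bu'\triangleq(\mathcal D_j^\dagger)^{\otimes b}(h_\bu).
\end{equation*}
By Lemma~\ref{lem:qubit}, $h_\bu'$ lies in a tensor power of $\mathcal O$.
Condition (C1) is unaffected. Condition (C2) persists because
$\mathcal D_j^\dagger$ is unital and completely positive and $\bar q_\bu$ acts
trivially on the qubits. Since $\|h_\bu\|$ is bounded independently of $M$,
$\Tr[\omega_\bu h_\bu']\leq5\epsilon+O(b\kappa^j)$, which gives (C3) for large
$M$.

This certified frame consists of channel inputs only, so Alice prepares it without
entanglement. Its part $G_0$ takes $1+bmj=o(M)$ channel uses, so $\log g=o(M)$. By
\eqref{eq:rate}, choosing $\epsilon$ small, then $\ell$ large, and then $M$ large
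achieves every rate below $\Gamma(0)$.

\emph{Part (b).} Let $\mathcal X_1$ be the set of one-dimensional blocks, which
index the vertices by Lemma~\ref{lem:polytope}. If $\rho$ is supported on
$\mathcal X_1$, then $\Gamma(0,\rho)=H(X|B)$, and each letter of
Lemma~\ref{lem:letters} spans a one-dimensional block. By Lemma~\ref{lem:rigid},
a trivial system $Y$ with $\Psi_u=Q_u=\psi_u$ is a reference.
Lemmas~\ref{lem:share} and~\ref{lem:code}, with $M=1$, give achievability with
$K=1$.

For the converse, take a protocol with $K=1$ and a uniform $S$. The honest Alice
could measure $R_A$ before sending $A^n$. Given $(S,D_{\mathrm{com}})$, Bob's
output lies in $\mathcal K_n$. By Lemma~\ref{lem:polytope}, it is also the output
of a random sequence in $\mathcal X_1^n$. Consider the Alice who samples
$(S,D_{\mathrm{com}})$ with the honest distribution and sends this random sequence
through $\mathcal I^{\otimes n}$. The state of $SD_{\mathrm{com}}B^n$ is the honest
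one. The argument that follows Lemma~\ref{lem:conv} therefore applies to the
family $\{\cN_x\}_{x\in\mathcal X_1}$, for which $\Gamma(0)=\max_pH(X|B)$.
\hfill$\square$

\section{Concluding Remarks}
\label{sec:concl}

Under the security definitions of \cite{chou}, the noninteractive commitment
capacity of a finite-dimensional channel at entanglement rate $E$ is $\Gamma(E)$,
with an exponential strong converse. Without entanglement, it is $\Gamma(0)$
unless all output sets $\mathcal K_m$ are polytopes, in which case it is the cq
capacity of the vertices. We have not determined whether the latter value can be
smaller than $\Gamma(0)$. This question resembles that of whether incompatible
measurements lead to multipartite Bell nonlocality, which \cite{pgq} answers for
qubits.

Our protocols use random codes. They also ask Bob to store the outputs that he
does not measure, because the extractor needs them, although verification does
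not. Efficient constructions, the optimal exponent in \eqref{eq:sc}, and
second-order terms are not addressed here.

\appendices

\section{Proof of Lemma \ref{lem:reduced}}
\label{app:reduced}

The argument is the finite-dimensional case of the construction in \cite{hamana}.
The choice $\hA=A$ satisfies (i). Among all triples $(\hA,\mathcal C,\mathcal I)$
that satisfy (i), take one with $\dim\mathcal A$ minimal. Suppose that
$\hN\circ\mathcal F=\hN$. Then,
$\mathcal P\triangleq\lim_m\frac1m\sum_{j=1}^m\mathcal F^j$ is an idempotent
channel with $\mathcal F\circ\mathcal P=\mathcal P$ and $\hN\circ\mathcal P=\hN$.

By \cite[Th.~3.1]{ce}, the range of a unital completely positive idempotent is
unitally completely order isomorphic to a $C^*$-algebra. Applying this to
$\mathcal P^\dagger$ gives channels $\mathcal C'$ and $\mathcal I'$ with
$\mathcal P=\mathcal I'\circ\mathcal C'$, where the intermediate block algebra has
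dimension $\operatorname{rank}\mathcal P$. The channels
$\mathcal C'\circ\mathcal C$ and $\mathcal I\circ\mathcal I'$ again satisfy (i). By
minimality, $\mathcal P$ has full rank, so $\mathcal P=\id$ and
$\mathcal F=\mathcal F\circ\mathcal P=\id$.

\section{Proof of Lemma \ref{lem:letters}}
\label{app:letters}

By continuity, we may assume that $\rho$ has rational eigenvalues, without
changing its support. Let $\ell$ run over the multiples of a common denominator.
Fix a sequence $x_0^\ell$ of type $p$, and let $A_0\triangleq A_{x_0^\ell}$. Let
$\mathsf T\subseteq A_0$ be spanned by the products of eigenvectors of $\rho$ in
which each eigenvector occurs with frequency equal to its eigenvalue. Let
$t\triangleq\dim\mathsf T$, and let $\pi$ be the maximally mixed state on
$\mathsf T$. The method of types gives
\begin{equation}
\log t=\ell H(\hA|X)-o(\ell),\qquad\pi\leq\poly(\ell)\,\rho_{x_0^\ell},
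\label{eq:types}
\end{equation}
where $\rho_{x_0^\ell}$ is the product of the $\rho_x$ along $x_0^\ell$.

Let $R$ have dimension $r\triangleq\min\{t,\lfloor2^{\ell E}\rfloor\}$, and let
$\psi_0$ be maximally entangled between $R$ and a subspace of $\mathsf T$. Let
$O_U$ apply a Haar-random unitary on $\mathsf T$, extended by the identity, and
then permute the positions so that $x_0^\ell$ becomes a uniformly random sequence
of type $p$. By Carath\'eodory's theorem, this distribution can be replaced by a
finitely supported one with the same $\E\psi_U$ and the same mean output entropy.
It thus suffices to analyze the Haar distribution.

The state $\E\psi_U$ is maximally mixed on its support, and each of its marginals
on one channel input is $\rho$. Hence,
\begin{equation}
a=\ell H(\rho)+\log r-o(\ell),\qquad
I_0\leq\ell H(B)+\log r-\E H(B^\ell R)_{\psi_U}.
\label{eq:aI}
\end{equation}
To bound the last term, we may condition on the sequence being $x_0^\ell$. Let $V$
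be the product of the $V_x$ along it. By purity,
$H(B^\ell R)_{\psi_U}=H(W^\ell)_{\psi_U}$.

Fix $\delta>0$. Let $P_B$ be the spectral projector of the $B^\ell$ marginal of
$V\rho_{x_0^\ell}V^\dagger$ onto eigenvalues at most $2^{-\ell(H(B|X)-\delta)}$,
and define $P_W$ similarly. By Hoeffding's inequality, their complements have
exponentially small weight. Put $\tilde V\triangleq(P_B\otimes P_W)V$ and
$\tilde\pi\triangleq\tilde V\pi\tilde V^\dagger$. By \eqref{eq:types},
$\Tr\tilde\pi\to1$, and
\begin{equation*}
\|\tilde\pi^{B^\ell}\|\leq\poly(\ell)2^{-\ell(H(B|X)-\delta)},\qquad
\|\tilde\pi^{W^\ell}\|\leq\poly(\ell)2^{-\ell(H(W|X)-\delta)}.
\end{equation*}
By unitary invariance, $\E[\psi_U^{A_0}\otimes\psi_U^{A_0}]=c_1I+c_2\mathsf F$ on
$\mathsf T\otimes\mathsf T$, where $\mathsf F$ is the swap. Taking traces against
$I$ and $\mathsf F$ gives
\begin{equation*}
c_1=\frac{rt-1}{rt(t^2-1)}\leq\frac2{t^2},\qquad
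c_2=\frac{t-r}{rt(t^2-1)}\leq\frac2{rt^2}.
\end{equation*}
If $t=1$, take $c_1=1$ and $c_2=0$. Let $\tilde\omega$ be the $W^\ell$ marginal of
$\tilde V\psi_U\tilde V^\dagger$. Since $\tilde V^{\otimes2}$ intertwines
$\mathsf F$ with the product of the swaps of $B^\ell$ and $W^\ell$,
\begin{equation*}
\E\Tr\tilde\omega^2
\leq2\Tr\big[(\tilde\pi^{W^\ell})^2\big]+\frac2r\Tr\big[(\tilde\pi^{B^\ell})^2\big]
\leq\poly(\ell)2^{\ell\delta-m_\ell},
\end{equation*}
where $m_\ell\triangleq\min\{\ell H(W|X),\,\ell H(B|X)+\log r\}$.

By Markov's inequality, with probability $1-o(1)$, we have
$\Tr\tilde\omega=1-o(1)$ and $\Tr\tilde\omega^2\leq\ell\,\E\Tr\tilde\omega^2$. In
this event, the normalized $\tilde\omega$ has entropy at least
$m_\ell-\ell\delta-o(\ell)$, since entropy is at least the negative logarithm of
the purity. By the gentle measurement lemma, it is also within $o(1)$ of the true
$W^\ell$ marginal in trace norm. The Fannes--Audenaert inequality gives
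$\E H(W^\ell)_{\psi_U}\geq m_\ell-\ell\delta-o(\ell)$.

Finally, $\log r=\ell\min\{E,H(\hA|X)\}-o(\ell)$ and
$H(W|X)\leq H(B|X)+H(\hA|X)$. Hence,
$m_\ell=\ell\min\{H(W|X),H(B|X)+E\}-o(\ell)$. By \eqref{eq:aI} and
\eqref{eq:Gamma}, $a-I_0\geq\ell(\Gamma(E,\rho)-\delta)-o(\ell)$, and we take
$\delta$ sufficiently small.

\section{Proofs of Lemmas \ref{lem:polytope} and \ref{lem:qubit}}
\label{app:outputs}

By Lemma~\ref{lem:reduced}(i), $\mathcal K_m$ is also the output set of
$\hN^{\otimes m}$. Let $\sigma$ be an exposed point of $\mathcal K_m$. Pulling back
an exposing functional, and shifting and scaling it, gives
$H\in\mathcal O^{\otimes m}$ with $0\leq H\leq I$ such that the inputs with output
$\sigma$ are exactly the states supported on $\ker H$. Let $P$ be the projector
onto $\ker H$. All these states agree on $\mathcal O^{\otimes m}$, so
\begin{equation}
PH'P\in\mathbb CP\qquad\text{for every }H'\in\mathcal O^{\otimes m}.
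\label{eq:scalar}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:polytope}]
A vertex of a polytope remains exposed under small perturbations of the
functional. Thus, for Hermitian $H'\in\mathcal O^{\otimes m}$ and small $\eta$, $P$
is the projector onto the lowest eigenspace of $H+\eta H'$, so it commutes with
$H'$. By \eqref{eq:scalar}, the range of $P$ consists of joint eigenvectors of
$\mathcal O^{\otimes m}$. Let $\varphi$ be a pure state in this range.

For $m=1$, the channel $\rho\mapsto(I-P)\rho(I-P)+\Tr[P\rho]\varphi$ does not
change the output, so it is the identity by Lemma~\ref{lem:reduced}(ii). This
forces $P$ to be the projector onto a one-dimensional block. Conversely, by
Lemma~\ref{lem:rigid}, the state of a one-dimensional block is the only preimage
of its output. Since this state is pure, its output is a vertex, and distinct
blocks give distinct vertices.

For general $m$, $|\varphi\rangle$ is an eigenvector of every element of
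$\mathcal O$ acting at any one position. Hence, $\sigma$ is a tensor product of
elements of $\mathcal K_1$, each of which is a mixture of vertices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:qubit}]
Exposed points are dense among extreme points \cite[Th.~18.6]{rock}, so
$\mathcal K_m$ has infinitely many. If $P$ commutes with $\mathcal O^{\otimes m}$,
its range consists of joint eigenvectors. Distinct exposed points of this kind
have orthogonal projectors, so there are only finitely many of them. We may
therefore choose $\sigma$ and a Hermitian $H'\in\mathcal O^{\otimes m}$ that does
not commute with $P$. After subtracting a multiple of $I$, \eqref{eq:scalar} gives
$PH'P=0$ and $H'P\neq0$.

For $\eta>0$, let $T\triangleq I-H+\mathrm i\eta H'\in\mathcal O^{\otimes m}$.
Evaluating $T$ on the range of $P$ gives
\begin{equation}
\|T\|^2\geq1+\eta^2\|H'P\|^2.
\label{eq:Tnorm}
\end{equation}
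We claim that, for small $\eta$, no unit vector $v$ satisfies
$T^\dagger Tv=TT^\dagger v=\|T\|^2v$. Subtracting and adding these equations would
give
\begin{equation*}
[H,H']v=0,\qquad\big(\|T\|^2-(I-H)^2\big)v=\eta^2H'^2v.
\end{equation*}
Since $H$ is bounded away from zero on the range of $I-P$ and $\|T\|\geq1$, the
second equation gives $(I-P)v=O(\eta^2)$. The first then gives
$HH'Pv=-[H,H'](I-P)v=O(\eta^2)$. As $H'Pv$ lies in the range of $I-P$, we obtain
$H'Pv=O(\eta^2)$, and so $H'v=O(\eta^2)$. The inner product of the second equation
with $v$ now yields $\|T\|^2\leq1+O(\eta^6)$, which contradicts \eqref{eq:Tnorm}.

Fix such an $\eta$, and rescale $T$ to norm one. By the claim, the positive
contractions $|T|$ and $|T^\dagger|$ have no common fixed unit vector. Hence,
$\big\||T|^{1/2}|T^\dagger|^{1/2}\big\|\leq\kappa$ for some $0<\kappa<1$. Write
$T^{\otimes j}=\mathsf U|T^{\otimes j}|$ with $\mathsf U$ a block-diagonal unitary,
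and set $L_0\triangleq|T^{\otimes j}|^{1/2}$ and
$L_1\triangleq L_0\mathsf U^\dagger$. These are contractions with
\begin{equation*}
L_1^\dagger L_0=T^{\otimes j},\qquad
\|L_0L_1^\dagger\|=\big\|(|T|^{1/2}|T^\dagger|^{1/2})^{\otimes j}\big\|
\leq\kappa^j.
\end{equation*}
Define
$\mathsf J\triangleq(1+\kappa^j)^{-1/2}(|0\rangle\otimes L_0+|1\rangle\otimes L_1)$.
Bounding the diagonal and off-diagonal parts of $\mathsf J\mathsf J^\dagger$
separately shows that $\mathsf J$ is a contraction. Thus,
\begin{equation*}
\mathcal D_j(\rho)\triangleq\Tr_{\hA^{mj}}[\mathsf J\rho\mathsf J^\dagger]
+\Tr[(I-\mathsf J^\dagger\mathsf J)\rho]\,\proj0
\end{equation*}
is a channel, and
$\mathcal D_j^\dagger(|1\rangle\!\langle0|)=T^{\otimes j}/(1+\kappa^j)$. It follows
that $\mathcal D_j^\dagger$ maps $I$, $\sigma_X$, and $\sigma_Y$ into
$\mathcal O^{\otimes mj}$.

Choose a unit vector $v_0$ within one block such that $L_0v_0=v_0$, and let
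$v_1\triangleq L_1^\dagger v_0=\mathsf Uv_0$. Then, $L_1v_1=v_0$, while
$L_0v_1=L_0L_1^\dagger v_0$, $L_1v_0=L_1L_0v_0$, and
$\langle v_0,v_1\rangle=\langle v_0,L_0L_1^\dagger v_0\rangle$ are all
$O(\kappa^j)$. Orthonormalizing $v_0,v_1$ gives an isometry $\mathsf V$ from
$\mathbb C^2$ into this block with
$\mathsf J\mathsf V=I\otimes|v_0\rangle+O(\kappa^j)$ in operator norm. For
$\mathcal E_j(\rho)\triangleq\mathsf V\rho\mathsf V^\dagger$, we get
$\|\mathcal D_j\circ\mathcal E_j-\id\|_\diamond=O(\kappa^j)$. A change of basis of
the qubit replaces $\sigma_Y$ by $\sigma_Z$.
\end{proof}

\end{document}
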